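# Inverse RL and Reward-Free Exploration under Linear Bellman Completeness in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward compatibility makes Inverse Reinforcement Learning (IRL) tractable in large state spaces, provided that the environment is a Linear MDP. We study the problem under *linear Bellman completeness*, which asks only that every linear reward have a linear optimal $Q$-function. To our knowledge, all earlier algorithms for this setting, even for forward RL, take exponential time or need an additional hypothesis, such as few actions or deterministic dynamics. We give a reward-free algorithm that needs no such hypothesis. It uses $(2dB)^{O(\log H)}\,\widetilde O(\epsilon^{-2})$ episodes, where $d$ is the dimension, $B$ a norm bound and $H$ the horizon. Its running time obeys the same bound times the number of actions. The algorithm uses no bonuses. It halves the horizon recursively, so errors are amplified $\lceil\log_2H\rceil$ times instead of $H$ times. We then show that $\widetilde\Theta(dH(\Delta+\epsilon)/\epsilon^2)$ demonstrations are necessary and sufficient to classify all linear rewards at compatibility threshold $\Delta$ with margin $\epsilon$.

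**Keywords:** Inverse Reinforcement Learning, Bellman Completeness, Reward-Free Exploration, Computational Complexity, Sample Complexity

## 1. Introduction

In IRL, a learner watches an expert and asks which rewards could explain its behavior (Ng and Russell, 2000). Since many rewards can, theoretical work has aimed at the set of all of them, the *feasible set* (Metelli et al., 2021, 2023). Lazzati et al. (2025) showed that learning this set is intractable in large state spaces. They proposed to score each reward instead by its *(non)compatibility*, the suboptimality of the expert under that reward. Their algorithm, CATY-IRL, estimates all these scores efficiently in Linear MDPs. They left the extension to richer function approximation open.

A Linear MDP constrains the entire law of the next state, whereas compatibility involves only values. It is therefore natural to assume only that *every candidate reward has a linear optimal $Q$-function*. This condition is equivalent to linear Bellman completeness, the standard assumption behind least-squares value iteration.

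Here IRL runs into a well-known open problem of forward RL. Polynomially many episodes suffice under linear Bellman completeness, but the algorithms that achieve this solve nonconvex programs (Zanette et al., 2020a; Chen et al., 2022). Efficient algorithms cover only special cases (Table 1). We know of no earlier sub-exponential algorithm for stochastic dynamics with many actions.

**Contributions.**

- We give a quasi-polynomial-time algorithm for reward-free exploration under linear Bellman completeness, with stochastic dynamics and any number of actions (Theorem 2). This is the main result. It also solves forward RL (Corollary 6).
- We use it to classify all linear rewards from $\widetilde O(dH(\Delta+\epsilon)/\epsilon^2)$ demonstrations (Theorem 8). At $\Delta=0$, the threshold for an optimal expert, this is $\widetilde O(dH/\epsilon)$. CATY-IRL uses $\widetilde O(dH^3/\epsilon^2)$ in the smaller class of Linear MDPs.
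- We prove that this number of demonstrations is optimal up to logarithmic factors (Theorem 9).

| Work | Additional hypothesis | Reward-free | Time |
|---|---|---|---|
| Zanette et al. (2020a) | none | no | exponential |
| Chen et al. (2022) | none | yes | exponential |
| Zanette et al. (2020b) | all directions reachable | yes | polynomial |
| Golowich and Moitra (2024) | none | no | $(HdA/\epsilon)^{O(A)}$ |
| Wu et al. (2025) | deterministic dynamics | no | polynomial |
| **Theorem 2** | **none** | **yes** | $A\,(2dB)^{O(\log H)}\,\widetilde O(\epsilon^{-2})$ |

*Table 1: Exploration under linear Bellman completeness with $A$ actions.*

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. A tilde on $O$ or $\Theta$ hides logarithmic factors. Running times count real arithmetic operations. We charge $\mathrm{poly}(d)$ for a $d\times d$ singular value decomposition and for a second-order cone program of size $O(d^2)$.

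**Markov Decision Processes.** An MDP without reward is a tuple $(\mathcal S,\mathcal A,H,d_0,p)$. It has a measurable state space, $A=|\mathcal A|<\infty$ actions, horizon $H\ge2$, initial law $d_0$ and transition kernels $p_h$. Let $(P_hf)(s,a)=\int f(s')\,p_h(ds'|s,a)$. Policies are Markov and may be stochastic. For a reward $r$, we denote the expected return of $\pi$ by $J^\pi(r)$, the optimal return by $J^*(r)$, and the optimal value functions by $V_h^*(\cdot;r)$ and $Q_h^*(\cdot;r)$.

**Features.** The learner knows maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi_h\|\le1$, and a number $B\ge1$. A function is *$h$-linear* if it equals $\langle\phi_h,w\rangle$ for some $w$. Its *coefficient* is the shortest such $w$. The candidate rewards, each specified by its parameters $\theta$, form the set
$$\mathfrak R_\phi=\{r:\ r_h=\langle\phi_h,\theta_h\rangle,\ \|\theta_h\|\le B,\ |r_h|\le1\ \text{ for all }h\in[H]\}.$$
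We add a stage $0$ with a single state-action pair, $\phi_0=\mathbf e_1$, $p_0=d_0$ and $\theta_0=0$.

**IRL.** The learner receives $\tau^E$ independent trajectories of an arbitrary expert policy $\pi^E$ and may explore for $\tau$ episodes. Following Lazzati et al. (2025), define
$$\mathcal C(r)=J^*(r)-J^{\pi^E}(r),\qquad \mathcal R_\Delta=\{r\in\mathfrak R_\phi:\mathcal C(r)\le\Delta\}.$$
Thus $\mathcal C$ is the (non)compatibility and $\mathcal R_0$ is the feasible set.

## 3. Beyond Linear MDPs

### 3.1 Linear Bellman Completeness

Let $f_{h,w}(s)=\max_a\langle\phi_h(s,a),w\rangle$. We make the following assumption throughout.

**Assumption (Linear Bellman completeness).** For every $h<H$:

1. $P_hf_{h+1,w}$ is $h$-linear for every $w\in\mathbb R^d$.
2. If $f$ is bounded and $P_hf$ is $h$-linear, then its coefficient has norm at most $B\|f\|_\infty$.

Both parts hold automatically at stage $0$. Part 1 is equivalent to the linearity of $Q^*(\cdot;r)$ for all $r\in\mathfrak R_\phi$. One direction is backward induction, and the other follows by taking rewards supported on stage $h+1$.

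Part 2 only fixes the scale. It follows from the customary condition that linear functions bounded by $1$ have coefficients of norm at most $B$. Linear MDPs, normalized as in Lazzati et al. (2025), satisfy both parts with $B=\sqrt d$.

**Example.** Let states and actions be vectors of norm at most $1$, with $\mathbb E[s'|s,a]=F_hs+G_ha$ and otherwise arbitrary noise. For $\phi_h(s,a)=(1,s,a)/\sqrt3$, every $f_{h,w}$ is affine, so Part 1 holds. The transition kernel can have infinite rank, in which case no finite-dimensional features make this a Linear MDP.

The usual methods meet the following obstacle. Optimistic value iteration truncates its values, and the backup of a truncated function need not be linear. One can instead build an exploratory set of policies stage by stage. Extrapolating from that set, however, multiplies the error bound by $\mathrm{poly}(d,B)$ at each of the $H$ stages.

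### 3.2 Backups over Many Stages

We use the fact that a block of consecutive stages is itself linear Bellman complete, *with the same $B$*. Fix $0\le h<l\le H$, $r\in\mathfrak R_\phi$ and $v\in\mathbb R^d$. For a policy $\pi$ on stages $h+1,\dots,l$, let
$$Q^\pi_{h,l}[v](s,a)=\mathbb E_\pi\Big[\sum_{t=h}^{l-1}r_t(s_t,a_t)+\langle\phi_l(s_l,a_l),v\rangle\ \Big|\ s_h=s,\ a_h=a\Big].$$
Let $Q^*_{h,l}[v]=\sup_\pi Q^\pi_{h,l}[v]$. By dynamic programming, one policy attains this supremum at all $(s,a)$. We call $(h,l,r,v,R)$ *admissible* if
$$R\ge\|v\|+(l-h)\mathbf 1\{\theta\ne0\}.$$

The *greedy rule* $\mathrm{gr}_t(w)$ picks an action that maximizes
$$\big(\langle\phi_t(s,a),w\rangle,\ \phi_t(s,a)_1,\dots,\phi_t(s,a)_d\big)$$
lexicographically. Remaining ties are broken by a fixed order on $\mathcal A$. A policy is *linear* if it uses a greedy rule at each stage. Golowich and Moitra (2024) observed that such policies have linear values when ties are broken suitably. We prove the version that we need.

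**Lemma 1.** *Let $(h,l,r,v,R)$ be admissible and let $\pi$ be linear. Then $Q^*_{h,l}[v]$ and $Q^\pi_{h,l}[v]$ are $h$-linear, with coefficients of norm at most $BR$.*

*Proof.* Fix $t<H$. Let $\mathcal L$ be the vector space of bounded measurable $f$ for which $P_tf$ is $t$-linear. It is closed under uniformly bounded pointwise limits, by dominated convergence and because the $t$-linear functions form a finite-dimensional space.

Suppose that nonempty action sets $\mathcal A'(s)$ have the property that
$$F(s;z)=\max_{a\in\mathcal A'(s)}\langle\phi_{t+1}(s,a),z\rangle$$
belongs to $\mathcal L$ for every $z$. Let $\mathcal A''(s)$ be the set of maximizers for a vector $u$. The difference $F(s;nu+z)-F(s;nu)$ is bounded by $\|z\|$. As $n\to\infty$, it converges to $\max_{a\in\mathcal A''(s)}\langle\phi_{t+1}(s,a),z\rangle$. Hence $\mathcal A''$ has the same property.

Start from $\mathcal A'=\mathcal A$ and apply this step with $u=w,\mathbf e_1,\dots,\mathbf e_d$. The surviving actions all have the same feature vector. So $s\mapsto\langle\phi_{t+1}(s,\mathrm{gr}_{t+1}(w)(s)),z\rangle$ lies in $\mathcal L$ for all $w$ and $z$. Both linearity claims now follow by backward induction.

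Finally, each of the two functions equals $r_h+P_hf$ with $\|f\|_\infty\le\|v\|+(l-h-1)\mathbf 1\{\theta\ne0\}$. Part 2 of the assumption and $\|\theta_h\|\le B$ give the norm bound. ∎

Let $\bullet$ stand for $*$ or for a linear policy. If $h<m<l$ and $u^\bullet$ is the coefficient of $Q^\bullet_{m,l}[v]$, then
$$Q^\bullet_{h,l}[v]=Q^\bullet_{h,m}[u^\bullet].\tag{1}$$

## 4. Learning Optimal Values in the Online Setting

### 4.1 Problem Setting

The learner does not know $d_0$ or $p$. It runs episodes from $d_0$ without observing rewards. Afterwards, with no further interaction, it must estimate $J^*(r)$ and return a near-optimal policy for any $r\in\mathfrak R_\phi$. This is reward-free exploration (Jin et al., 2020).

For accuracy $\xi\in(0,1)$ and failure probability $\delta\in(0,1)$, set
$$K=\lceil\log_2H\rceil,\quad \kappa=22d^{3/2}B,\quad R_0=B+H,\quad \zeta=\frac{\xi}{6BR_0\kappa^K},\quad \eta_k=6B\zeta\kappa^k,$$
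$$T=\Big\lceil5d^3H^3\log_2\frac1\zeta\Big\rceil,\qquad n=\Big\lceil\frac8{\zeta^2}\Big(d\log\frac{12}\zeta+\log\frac{4T}\delta\Big)\Big\rceil.$$
Note that $\eta_KR_0=\xi$.

### 4.2 Algorithm

**Probes.** To *probe* a policy $\pi$ at stage $h$ is to run it for $n$ episodes and record
$$\widehat x=\frac1n\sum_{i=1}^n\phi_h(s_h^i,a_h^i),\qquad \widehat y(w)=\frac1n\sum_{i=1}^nf_{h+1,w}(s_{h+1}^i).$$
The next states are stored, so $\widehat y$ can be evaluated later at any $w$. We put $\widehat y=0$ when $h=H$. The corresponding expectations are denoted by $x$ and $y(w)$.

**Slots.** Each stage $h$ has $d$ slots. A *filled* slot $j$ holds a policy $\pi_{h,j}$ and its probe $(\widehat x_{h,j},\widehat y_{h,j})$. For an *empty* slot we set $\widehat x_{h,j}=\zeta\mathbf e_j$, $x_{h,j}=0$ and $\widehat y_{h,j}=y_{h,j}=0$. Define
$$X_h=[\widehat x_{h,1},\dots,\widehat x_{h,d}],\qquad \|w\|_{(h)}=\|X_h^\top w\|_\infty.$$
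Let $v_{h,1},\dots,v_{h,d}$ be orthonormal left singular vectors of $X_h$, with singular values $\sigma_{h,i}$. The policy $\pi_{h,j}\triangleright\pi$ follows $\pi_{h,j}$ through stage $h$ and $\pi$ afterwards.

**Algorithm 1: Plan$(h,l,r,v,R)$.**

1. If $l=h+1$, return the vector
$$\widehat w\in\arg\min_{\|w\|\le BR}\ \max_{j\in[d]}\big|\langle\widehat x_{h,j},w-\theta_h\rangle-\widehat y_{h,j}(v)\big|$$
and the rule $\mathrm{gr}_l(v)$.
2. Otherwise set $m=\lfloor(h+l)/2\rfloor$.
3. Compute $(u,\pi'')=\mathrm{Plan}(m,l,r,v,R)$.
4. Compute $(w',\pi')=\mathrm{Plan}(h,m,r,u,2BR)$.
5. Return $\widehat w\in\arg\min_{\|w\|\le BR}\|w-w'\|_{(h)}$ and the policy that follows $\pi'$ and then $\pi''$.

**Algorithm 2: Explore.**

1. Fill slot 1 of stage 0 with a probe of any policy. Leave all other slots empty.
2. Perform a *sweep*. For all $0\le h<l\le H$, all filled slots $j$ of stage $h$, and all $v\in\{\pm v_{l,1},\dots,\pm v_{l,d}\}$:
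   - Let $\pi$ be the policy returned by $\mathrm{Plan}(h,l,0,v,1)$.
   - Probe $\pi_{h,j}\triangleright\pi$ at stage $l$, obtaining $\widehat x$.
   - If $|(X_l^{-1}\widehat x)_i|>2$ for some $i$, put this policy and probe in slot $i$ of stage $l$, and begin a new sweep.
3. Stop when a sweep ends with no replacement.

Given $r\in\mathfrak R_\phi$, we compute $(\widehat w,\widehat\pi_r)=\mathrm{Plan}(0,H,r,\theta_H,R_0)$ and set $\widehat J^*(r)=\langle\mathbf e_1,\widehat w\rangle$.

### 4.3 Sample and Time Complexity

**Theorem 2 (Reward-free exploration).** *For an absolute constant $c$, Explore always stops within*
$$nT\le(2dB)^{c\log H}\,\xi^{-2}\log^2\frac2{\xi\delta}$$
*episodes. Explore, and each later call to Plan, takes time at most $nT\cdot A\cdot\mathrm{poly}(d,H)$. With probability at least $1-\delta$, simultaneously for all $r\in\mathfrak R_\phi$,*
$$|\widehat J^*(r)-J^*(r)|\le\xi,\qquad J^*(r)-J^{\widehat\pi_r}(r)\le2\xi.$$

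The number of episodes does not depend on the number of states or actions. For fixed $d$ and $B$, it is polynomial in $H$.

The proof alternates between two properties. Accurate planning over $2^k$ stages implies that the slots cover everything reachable from earlier slots within $2^k$ stages. That coverage in turn implies accurate planning over $2^{k+1}$ stages. We first deal with termination and sampling error.

**Lemma 3.** *Explore makes at most $T$ probes. With probability at least $1-\delta$, all of them satisfy*
$$\|\widehat x-x\|\le\zeta,\qquad|\widehat y(w)-y(w)|\le\zeta\|w\|\quad\text{for all }w.\tag{2}$$

*Proof.* For $l\ge1$, the quantity $|\det X_l|$ starts at $\zeta^d$ and never exceeds $1$, by Hadamard's inequality. By Cramer's rule, each replacement at stage $l$ more than doubles it. Hence $X_l$ stays invertible and there are at most $dH\log_2(1/\zeta)$ replacements. A sweep makes at most $2d^2H^2$ probes, so the total is at most $T$.

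Given the past, a probe consists of $n$ independent episodes. The maps $w\mapsto\langle\widehat x-x,w\rangle$ and $\widehat y-y$ are positively homogeneous and $2$-Lipschitz. It therefore suffices to bound them by $\zeta/2$ on a $\zeta/4$-net of the unit sphere, which has at most $(12/\zeta)^d$ points. By Hoeffding's inequality, this fails with probability at most $4(12/\zeta)^de^{-n\zeta^2/8}\le\delta/T$. ∎

From now on we assume (2) and work with the final slots. Empty slots also satisfy (2). Consequently,
$$\Big|\,\|w\|_{(h)}-\max_j|\langle x_{h,j},w\rangle|\,\Big|\le\zeta\|w\|.\tag{3}$$
Define the seminorm
$$D_{h,l}(v)=\max_{j\text{ filled}}\ \sup_\pi\big|\mathbb E_{\pi_{h,j}\triangleright\pi}\langle\phi_l(s_l,a_l),v\rangle\big|,$$
with value $0$ if stage $h$ has no filled slot. The supremum ranges over all policies.

Let $(\mathrm A_k)$ be the following statement. For every admissible call to Plan with $l-h\le2^k$, the output $(\widehat w,\widehat\pi)$ satisfies
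$$\|\widehat w-w^*\|_{(h)}\le\eta_kR\qquad\text{and}\qquad\|\widehat w-w^{\widehat\pi}\|_{(h)}\le\eta_kR,$$
where $w^\bullet$ is the coefficient of $Q^\bullet_{h,l}[v]$. These coefficients exist by Lemma 1, since Plan returns linear policies.

**Lemma 4 (Accuracy implies coverage).** *If $(\mathrm A_k)$ holds and $l-h\le2^k$, then for all $i\in[d]$ and $v\in\mathbb R^d$,*
$$D_{h,l}(v_{l,i})\le2\sqrt d\,\sigma_{l,i}+3\eta_k,\tag{4}$$
$$D_{h,l}(v)\le2d^{3/2}\|v\|_{(l)}+3\sqrt d\,\eta_k\|v\|.\tag{5}$$

*Proof.* Fix a filled slot $j$ of stage $h$ and let $v=\pm v_{l,i}$. The last sweep called $\mathrm{Plan}(h,l,0,v,1)$, obtained a policy $\widehat\pi$, and probed $\pi_{h,j}\triangleright\widehat\pi$. The result $\widehat x$ caused no replacement, so
$$\langle\widehat x,v\rangle=\langle X_l^{-1}\widehat x,X_l^\top v\rangle\le2\|X_l^\top v\|_1\le2\sqrt d\,\sigma_{l,i}.$$
We have $\|w^*-w^{\widehat\pi}\|_{(h)}\le2\eta_k$ by $(\mathrm A_k)$, and $\|w^*-w^{\widehat\pi}\|\le2B$ by Lemma 1. Applying (3) and then (2),
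$$\begin{aligned}
\sup_\pi\mathbb E_{\pi_{h,j}\triangleright\pi}\langle\phi_l,v\rangle=\langle x_{h,j},w^*\rangle
&\le\langle x_{h,j},w^{\widehat\pi}\rangle+2\eta_k+2B\zeta\\
&\le\langle\widehat x,v\rangle+2\eta_k+3B\zeta.
\end{aligned}$$
Since $3B\zeta\le\eta_k$ and both signs were tested, (4) follows.

For $v=\sum_ic_iv_{l,i}$, the triangle and Cauchy–Schwarz inequalities give
$$D_{h,l}(v)\le\sum_i|c_i|\big(2\sqrt d\,\sigma_{l,i}+3\eta_k\big)\le2d\|X_l^\top v\|+3\sqrt d\,\eta_k\|v\|.$$
Since $\|X_l^\top v\|\le\sqrt d\,\|v\|_{(l)}$, this proves (5). ∎

**Lemma 5 (Doubling).** *$(\mathrm A_k)$ holds for every $k\ge0$.*

*Proof.* Let $l=h+1$. The returned rule is optimal, so $w^{\widehat\pi}=w^*$. Every slot satisfies $\langle x_{h,j},w^*-\theta_h\rangle=y_{h,j}(v)$. The vector $w^*$ is feasible in step 1, and by (2) its objective value is at most
$$\zeta\|w^*-\theta_h\|+\zeta\|v\|\le3BR\zeta.$$
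The minimizer does at least as well, so $\|\widehat w-w^*\|_{(h)}\le6BR\zeta=\eta_0R$. This proves $(\mathrm A_0)$.

Now assume $(\mathrm A_k)$ and consider an admissible call with $2\le l-h\le2^{k+1}$. Both halves have length at most $2^k$. The call in step 3 is admissible. So is the call in step 4, because $\|u\|\le BR$.

Let $\bullet$ stand for $*$ or for the returned policy. Let $u^\bullet$, $z^\bullet$ and $w^\bullet$ be the coefficients of $Q^\bullet_{m,l}[v]$, $Q^\bullet_{h,m}[u]$ and $Q^\bullet_{h,l}[v]$. By Lemma 1, their norms are at most $BR$, $2B^2R$ and $BR$. By $(\mathrm A_k)$,
$$\|u-u^\bullet\|_{(m)}\le\eta_kR,\qquad\|w'-z^\bullet\|_{(h)}\le2B\eta_kR.$$
Apply (5) to the first half, using $\|u-u^\bullet\|\le2BR$:
$$D_{h,m}(u-u^\bullet)\le2d^{3/2}\eta_kR+6\sqrt d\,B\eta_kR\le8d^{3/2}B\eta_kR.$$

By (1), $w^\bullet$ is also the coefficient of $Q^\bullet_{h,m}[u^\bullet]$. Starting from a filled slot of stage $h$, replacing the terminal vector $u^\bullet$ by $u$ changes the expected value of every policy by at most $D_{h,m}(u-u^\bullet)$. The supremum over policies changes by no more. Thus, in both cases and for every slot,
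$$|\langle x_{h,j},z^\bullet-w^\bullet\rangle|\le8d^{3/2}B\eta_kR.$$
By (3) and the triangle inequality,
$$\|w'-w^\bullet\|_{(h)}\le2B\eta_kR+8d^{3/2}B\eta_kR+3B^2R\zeta\le11d^{3/2}B\eta_kR.$$
Finally, $w^\bullet$ is feasible in step 5, so $\|\widehat w-w'\|_{(h)}\le\|w^\bullet-w'\|_{(h)}$. Hence
$$\|\widehat w-w^\bullet\|_{(h)}\le22d^{3/2}B\eta_kR=\eta_{k+1}R.\qquad∎$$

**Proof of Theorem 2.** The tuple $(0,H,r,\theta_H,R_0)$ is admissible, and $Q^\bullet_{0,H}[\theta_H]=J^\bullet(r)$. Since $\widehat x_{0,1}=\mathbf e_1$, statement $(\mathrm A_K)$ places $\widehat J^*(r)$ within $\eta_KR_0=\xi$ of both $J^*(r)$ and $J^{\widehat\pi_r}(r)$. The event (2) does not depend on $r$, so this holds for all rewards at once.

The bound on $nT$ follows from the definitions and $H\le2^K$. A call to Plan solves fewer than $2H$ cone programs and makes at most $dH$ evaluations of functions $\widehat y_{h,j}$, each costing $O(nAd)$. Every stored policy is described by at most $H$ vectors, and running it costs $O(HAd)$ per episode. This gives the time bounds. ∎

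**Corollary 6 (Forward RL).** *Suppose that the learner observes random rewards in $[-1,1]$ with unknown mean $r\in\mathfrak R_\phi$. For $\epsilon\in(0,1)$, it can find an $\epsilon$-optimal policy with probability at least $1-2\delta$. It uses at most $2nT$ episodes and the time stated in Theorem 2, with $\xi=\epsilon/(18d^{3/2}B)$.*

*Proof.* After Explore, run each stored policy $\pi_{h,j}$ with $h\ge1$ another $n$ times. Let $\bar r_{h,j}$ be its average reward at stage $h$, and put $\bar r_{h,j}=0$ for empty slots. By Hoeffding's inequality, all these averages are $\zeta$-accurate with probability at least $1-\delta$.

Let $\widehat\theta_h$ minimize $\max_j|\langle\widehat x_{h,j},w\rangle-\bar r_{h,j}|$ over $\|w\|\le B$. The objective at $\theta_h$ is at most $2B\zeta$, so $\|\widehat\theta_h-\theta_h\|_{(h)}\le\eta_K$. Let $\widehat r$ be the reward with parameters $\widehat\theta$. By (5), every policy satisfies
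$$|J^\pi(\widehat r)-J^\pi(r)|\le\sum_hD_{0,h}(\widehat\theta_h-\theta_h)\le8d^{3/2}BH\eta_K\le8d^{3/2}B\xi.$$
Planning for $\widehat r/B\in\mathfrak R_\phi$ gives a policy whose suboptimality for $r$ is at most $2B\xi+16d^{3/2}B\xi\le\epsilon$. ∎

## 5. Learning Compatible Rewards

### 5.1 Learning Framework

Lazzati et al. (2025) estimate $\mathcal C$ uniformly and deduce that the accepted rewards lie between two sublevel sets of $\mathcal C$. We take that conclusion as the goal.

**Definition 7.** An algorithm is *$(\epsilon,\delta)$-correct at threshold $\Delta$* if, for every expert, the set $\widehat{\mathcal R}$ of rewards it accepts satisfies
$$\mathcal R_\Delta\subseteq\widehat{\mathcal R}\subseteq\mathcal R_{\Delta+\epsilon}$$
with probability at least $1-\delta$.

### 5.2 Algorithm

CATY-IRL estimates $J^*(r)$ and $J^{\pi^E}(r)$ separately. We estimate their difference directly. Define the gaps
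$$g_h(s,a;r)=V_h^*(s;r)-Q_h^*(s,a;r)\ge0.$$
For $I\subseteq[H]$, let $G_I(r)=\sum_{h\in I}g_h(s_h,a_h;r)$. In this section, $\mathbb E$ denotes expectation over an expert trajectory. Telescoping gives
$$\mathcal C(r)=\mathbb E\,G_{[H]}(r).$$

For $\epsilon\in(0,1]$ and $\Delta\ge0$, set
$$\alpha=\frac{\epsilon}{4(\Delta+\epsilon)},\qquad\gamma=\frac\epsilon{60H},\qquad\Lambda=3d\log\Big(1+\frac{4BH}\gamma\Big)+\log(64H),$$
$$\Gamma=2560(K+1)^2H\Lambda,\qquad N=\Big\lceil\frac{12\Gamma}{\alpha\epsilon}\Big\rceil.$$

**Exploration phase.** Run Explore with $\xi=\epsilon/(1536d^2BH)$ and failure probability $\delta/2$. Split the demonstrations into $\lceil8\log(2/\delta)\rceil$ batches of $N$ trajectories.

**Classification phase.** Given $r$, let $\widehat w_H=\theta_H$. For $1\le h<H$, let $\widehat w_h$ be the vector returned by $\mathrm{Plan}(h,H,r,\theta_H,R_0)$. In each batch, average the statistic
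$$\widehat G(r)=\sum_{h=1}^H\max_a\langle\phi_h(s_h,a)-\phi_h(s_h,a_h),\widehat w_h\rangle.$$
Let $\widehat{\mathcal C}(r)$ be a median of the batch averages. Accept $r$ if $\widehat{\mathcal C}(r)\le\Delta+\epsilon/2$.

### 5.3 Sample Complexity

**Theorem 8 (Upper bound).** *The algorithm is $(\epsilon,\delta)$-correct at threshold $\Delta$, with*
$$\tau^E=\widetilde O\Big(\frac{dH(\Delta+\epsilon)}{\epsilon^2}\log\frac2\delta\Big),\qquad\tau\le\frac{(2dB)^{O(\log H)}}{\epsilon^2}\log^2\frac2{\epsilon\delta}.$$
*Exploration and each classification take time at most $(nT+\tau^E)\cdot A\cdot\mathrm{poly}(d,H)$.*

**Theorem 9 (Lower bound).** *Let $d\ge3$, $B=\sqrt d$ and $2\Delta+8\epsilon\le H$. There is a Linear MDP in which every algorithm that is $(\epsilon,1/8)$-correct at threshold $\Delta$ needs*
$$\tau^E\ge\Big\lfloor\frac{d-1}2\Big\rfloor\frac{H(\Delta+4\epsilon)}{256\,\epsilon^2},$$
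*even if it knows the dynamics.*

A reward has $dH$ parameters and returns have range of order $H$. A direct covering argument therefore gives $dH^2/\epsilon$ at $\Delta=0$. We save a factor $H$ by halving the horizon again. On a block of length $\ell$, the optimal values are determined up to $O(\ell)$ by the $d$ parameters at the end of the block.

The proof of Theorem 8 rests on three lemmas. The first concerns the total drift of a bounded process.

**Lemma 10.** *Let $Z_h,\dots,Z_l$ be adapted to a filtration $(\mathcal F_t)$, with $|Z_t|\le b$. Write $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$ and set*
$$x_t=Z_t-\mathbb E_tZ_{t+1},\qquad X=\sum_{t=h}^{l-1}x_t,\qquad Y=\sum_{t=h}^{l-1}|x_t|.$$
*For $|\lambda|\le1/(20b)$,*
$$\mathbb E\exp\big(\lambda(X-\mathbb EX)-20\lambda^2b\,(Y+\mathbb EY)\big)\le1.$$

*Proof.* Let $\nu$ be the first $t<l$ with $\sum_{i\le t}|x_i|>b$, and let $\nu=l$ if there is none. This is a stopping time, and $X=X_0+M$, where
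$$X_0=\sum_{t<\nu}x_t+Z_\nu-Z_l,\qquad M=\sum_{t=\nu}^{l-1}(Z_{t+1}-\mathbb E_tZ_{t+1}).$$
We have $\mathbb EM=0$ and $|X_0|\le3\min\{Y,b\}$. Put $\mu=2\lambda$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp\big(\mu(X_0-\mathbb EX)-9\mu^2b\,\mathbb EY\big)\le1.\tag{6}$$

The function $\psi(z)=\mu z-2\mu^2z^2$ is $1.4|\mu|$-Lipschitz on $[-b,b]$. So $\psi(Z_{t+1})-\mathbb E_t\psi(Z_{t+1})$ is at most $1$ in absolute value, and its conditional variance is at most $2\mu^2\mathrm{Var}(Z_{t+1}|\mathcal F_t)$. Applying the same elementary inequality at each step from $\nu$ onward gives
$$\mathbb E\exp\sum_{t=\nu}^{l-1}\Big(\psi(Z_{t+1})-\mathbb E_t\psi(Z_{t+1})-2\mu^2\mathrm{Var}(Z_{t+1}|\mathcal F_t)\Big)\le1.$$
The exponent equals $\mu M-2\mu^2W$, where
$$\begin{aligned}
W=\sum_{t=\nu}^{l-1}\big(Z_{t+1}^2-(\mathbb E_tZ_{t+1})^2\big)
&=Z_l^2-Z_\nu^2+\sum_{t=\nu}^{l-1}x_t(Z_t+\mathbb E_tZ_{t+1})\\
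&\le b^2\mathbf 1\{\nu<l\}+2bY\le3bY.
\end{aligned}$$
Hence $\mathbb E\exp(\mu M-6\mu^2bY)\le1$. Combining this with (6) by the Cauchy–Schwarz inequality proves the claim. ∎

Let $\widehat{\mathbb E}$ denote the average over $N$ independent copies. Take $\lambda=\pm\beta/(20b)$ with $\beta\in(0,1]$. By Markov's inequality, with probability at least $1-2e^{-\Lambda}$,
$$|\widehat{\mathbb E}X-\mathbb EX|\le\beta\big(\widehat{\mathbb E}Y+\mathbb EY\big)+\frac{20b\Lambda}{\beta N}.\tag{7}$$

**Lemma 11.** *With probability at least $7/8$ over one batch, every $r\in\mathfrak R_\phi$ satisfies*
$$\big|\widehat{\mathbb E}\,G_{[H]}(r)-\mathcal C(r)\big|\le\alpha\,\mathcal C(r)+\frac\Gamma{\alpha N}+5H\gamma.$$

*Proof.* **Representatives.** The coefficient of $Q_h^*(\cdot;r)$ lies in the ball of radius $BH$. Partition this ball into at most $(1+4BH/\gamma)^d$ cells of diameter at most $\gamma$. Call two rewards *$h$-equivalent* if their stage-$h$ coefficients share a cell. Their functions $V_h^*$ then differ by at most $\gamma$, and their gaps $g_h$ by at most $2\gamma$. All rewards are $(H+1)$-equivalent.

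For $k=0,\dots,K$, let $\ell_k=2^{K-k}$. The *blocks of level $k$* are the nonempty sets $((i-1)\ell_k,i\ell_k]\cap[H]$. For a block $I=\{h,\dots,l-1\}$, group together the rewards that are both $h$-equivalent and $l$-equivalent. In each group, fix a member whose value of $\mathbb EG_I$ is within $\gamma|I|$ of the infimum over the group. Let $r^I$ be the member fixed for the group of $r$. These choices do not depend on the sample.

**Increments.** Let $I'=\{h',\dots,l'-1\}$ be the parent of a level-$k$ block $I$. For the root, put $r^{I'}=0$. Let $\mathcal F_t$ be generated by the trajectory through $a_t$, and define
$$Z_t=\sum_{i=h}^{t-1}(r_i^I-r_i^{I'})(s_i,a_i)+V_t^*(s_t;r^I)-V_t^*(s_t;r^{I'}),\qquad h\le t\le l.$$
Then $x_t=g_t(s_t,a_t;r^I)-g_t(s_t,a_t;r^{I'})$. Hence
$$X=G_I(r^I)-G_I(r^{I'}),\qquad Y\le G_I(r^I)+G_I(r^{I'}).$$

Rewards lie in $[-1,1]$, so the uniform distance between two optimal value functions grows by at most $2$ per backward step. For $k\ge1$, comparing both representatives with $r$ gives
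$$\|V_l^*(\cdot;r^I)-V_l^*(\cdot;r^{I'})\|_\infty\le2\gamma+2(l'-l)\le4\ell_k.$$
Therefore $|Z_t|\le2(t-h)+2(l-t)+4\ell_k\le6\ell_k$. At the root, $|Z_t|\le H\le\ell_0$.

A block and its parent have at most three distinct endpoints. So at most $(1+4BH/\gamma)^{3d}$ pairs $(r^I,r^{I'})$ occur for each block. There are fewer than $4H$ blocks. By a union bound, with probability at least $7/8$, inequality (7) holds for all blocks and pairs, with $b=6\ell_k$ and $\beta=\alpha/(8(K+1))$.

**Summation.** Fix $r$. Let $S_k=\sum_IG_I(r^I)$, summed over the blocks of level $k$, and let $S_{-1}=0$. By the choice of representatives,
$$\mathbb ES_k\le\bar c:=\mathcal C(r)+H\gamma.$$
Put $E=\max_k|\widehat{\mathbb E}S_k-\mathbb ES_k|$. Summing (7) over level $k$ and using $2^k\ell_k\le2H$,
$$\big|(\widehat{\mathbb E}-\mathbb E)(S_k-S_{k-1})\big|\le\beta(4\bar c+2E)+\frac{240H\Lambda}{\beta N}.$$
Summing over levels gives
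$$E\le\frac{\alpha\bar c}2+\frac E4+\frac{1920(K+1)^2H\Lambda}{\alpha N},$$
so $E\le\alpha\bar c+\Gamma/(\alpha N)$. The blocks of level $K$ are singletons, so $|G_{[H]}(r)-S_K|\le2H\gamma$ on every trajectory. The claim follows. ∎

The last lemma accounts for the unknown dynamics.

**Lemma 12.** *On the event (2), there is a function $\Psi\ge0$ of the trajectory such that $\mathbb E\Psi\le16d^2BH\xi$ and $|\widehat G(r)-G_{[H]}(r)|\le\Psi$ for all $r\in\mathfrak R_\phi$.*

*Proof.* The estimated gap at stage $H$ is exact. For $h<H$, let $z$ be the difference between $\widehat w_h$ and the coefficient of $Q_h^*(\cdot;r)$. By $(\mathrm A_K)$ and Lemma 1, $\|X_h^\top z\|\le\sqrt d\,\xi$ and $\|z\|\le2BR_0$. Thus
$$|\langle z,v_{h,i}\rangle|\le c_{h,i}:=\min\{\sqrt d\,\xi/\sigma_{h,i},\ 2BR_0\}.$$
The error in the gap at state $s$ is at most $\omega_h(s;z):=f_{h,z}(s)+f_{h,-z}(s)$, which is a seminorm in $z$. We may therefore take
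$$\Psi=\sum_{h=1}^{H-1}\sum_{i=1}^dc_{h,i}\,\omega_h(s_h;v_{h,i}).$$
Consider the two policies that follow the expert before stage $h$ and then maximize or minimize $\langle\phi_h,v_{h,i}\rangle$. They show that $\mathbb E\,\omega_h(s_h;v_{h,i})\le2D_{0,h}(v_{h,i})$. By (4), each term of $\Psi$ has expectation at most $2(2d\xi+6B\xi)\le16dB\xi$. ∎

**Proof of Theorem 8.** Condition on an exploration phase satisfying (2). Call a batch *good* if it satisfies Lemma 11 and $\widehat{\mathbb E}\Psi\le128d^2BH\xi$. By Markov's inequality, each batch is good with probability at least $3/4$. The batches are independent, so by Hoeffding's inequality more than half are good with probability at least $1-\delta/2$. In that case, for every $r$,
$$|\widehat{\mathcal C}(r)-\mathcal C(r)|\le\alpha\,\mathcal C(r)+\frac\Gamma{\alpha N}+5H\gamma+128d^2BH\xi\le\alpha\,\mathcal C(r)+\frac\epsilon4.\tag{8}$$
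If $\mathcal C(r)\le\Delta$, then $\widehat{\mathcal C}(r)\le\Delta+\epsilon/2$. If $\mathcal C(r)>\Delta+\epsilon$, then
$$\widehat{\mathcal C}(r)>(1-\alpha)(\Delta+\epsilon)-\epsilon/4=\Delta+\epsilon/2.$$
The complexity bounds follow from the choice of $N$ and from Theorem 2. ∎

**Proof of Theorem 9.** Put
$$S=\lfloor(d-1)/2\rfloor,\qquad q=\frac{2\Delta+8\epsilon}H,\qquad\rho=\frac{4\epsilon}{\Delta+4\epsilon}.$$
The states are $0,1,\dots,S$ and the actions are $0,1$. At every stage the state is drawn afresh. It equals each $j\in[S]$ with probability $q/S$, and $0$ otherwise. Give a separate basis vector as feature to each pair $(j,a)$ with $j\ge1$, and one more to state $0$. This is a Linear MDP.

For $\sigma\in\{0,1\}^{[S]\times[H]}$, let $r_\sigma\in\mathfrak R_\phi$ pay $1$ for action $\sigma_{j,h}$ in state $j$ at stage $h$, and $0$ otherwise. Expert $\sigma$ takes that action with probability $(1+\rho)/2$, and takes action $0$ in state $0$. Under this expert,
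$$\mathcal C(r_{\sigma'})=qH\Big(\frac{1-\rho}2+\rho\,\mathrm{ham}(\sigma,\sigma')\Big)=\Delta+8\epsilon\,\mathrm{ham}(\sigma,\sigma'),$$
where $\mathrm{ham}$ is the fraction of differing coordinates.

Let $\widehat\sigma$ index any accepted reward of this form, and choose it arbitrarily if there is none. When the algorithm is correct, such a reward exists and $\mathrm{ham}(\widehat\sigma,\sigma)\le1/8$. Hence the expected value of $\mathrm{ham}(\widehat\sigma,\sigma)$ is at most $1/4$ for every $\sigma$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), this expectation is at least $(1-\mathrm{TV})/2$ for some $\sigma$. Here $\mathrm{TV}$ is the largest total variation distance between the data laws of two indices that differ in one coordinate. So $\mathrm{TV}\ge1/2$.

Exploration carries no information about $\sigma$. For two such indices, one demonstration has Hellinger affinity
$$1-\frac qS\big(1-\sqrt{1-\rho^2}\big)\ge1-\frac{q\rho^2}S.$$
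Therefore
$$\frac14\le\mathrm{TV}^2\le1-\Big(1-\frac{q\rho^2}S\Big)^{2\tau^E}\le\frac{2\tau^Eq\rho^2}S,$$
which rearranges to the claim. ∎

## 6. Discussion

**Suboptimal experts.** Since $\mathcal C\le2H$, taking $\Delta=2H$ in (8) gives uniform error $\epsilon/2$ from $\widetilde O(dH^2/\epsilon^2)$ demonstrations. The algorithm is then PAC in the sense of Lazzati et al. (2025). Their compatibility for an expert with suboptimality in $[L,U]$ is the distance from $\mathcal C(r)$ to that interval. This is a $1$-Lipschitz function of $\mathcal C(r)$, so the same guarantee covers it.

**Linear MDPs.** In a Linear MDP, the optimal number of demonstrations is attainable in polynomial time. Wang et al. (2020, Lemmas 3.2 and 3.3) explore for $\tau$ episodes and produce a bonus $u\ge0$. With high probability, $J^*(u)=\widetilde O(\sqrt{d^3H^6/\tau})$, and their estimates for every linear reward in $[0,1]$ satisfy
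$$Q_h^*\le\widehat Q_h\le r_h+P_h\max_a\widehat Q_{h+1}+2u_h.$$
Backward induction gives $0\le\widehat Q_h(s,a)-Q_h^*(s,a)\le2V_h^*(s;u)$. Apply this to $(1+r)/2$ and double the estimated gaps. The envelope in Lemma 12 can then be taken as $\Psi=4\sum_hV_h^*(s_h;u)$, whose mean is at most $4HJ^*(u)$. Theorem 8 thus holds with the same $\tau^E$ and with $\tau=\widetilde O(d^3H^8/\epsilon^2)$.

**Hardness.** Kane et al. (2022) showed that RL with linear optimal values for a *single* reward has no polynomial-time algorithm unless $\mathsf{NP}=\mathsf{RP}$. By Corollary 6, a similar reduction for linear Bellman completeness with polynomially bounded parameters would place $\mathsf{NP}$ in randomized quasi-polynomial time.

## 7. Related Work

**Theory of IRL.** Metelli et al. (2021, 2023) and Zhao et al. (2024) study the estimation of feasible rewards in tabular MDPs. Reward compatibility, the classification problem and its connection to reward-free exploration are due to Lazzati et al. (2024, 2025).

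**Linear Bellman completeness.** Zanette et al. (2020a), Jin et al. (2021) and Chen et al. (2022) obtain polynomial sample complexity without an efficient implementation. Zanette et al. (2020b) explore with linear rewards, as we do, but proceed stage by stage and assume that every feature direction is reachable. The closest work is Golowich and Moitra (2024). They construct bonuses with linear backups, and their bound is better than ours when $A$ is constant. Wu et al. (2025) and Mhammedi et al. (2026) treat deterministic transitions.

**Spanners and recursion.** Our replacement rule is the barycentric spanner algorithm of Awerbuch and Kleinberg (2008). Golowich et al. (2022) and Mhammedi et al. (2023) use spanners of expected features to build exploratory policies. Splitting a path at its midpoint goes back to Savitch (1970), and appears in goal-conditioned RL (Jurgenson et al., 2020). Our addition is to test coverage from every intermediate stage and to reset the norm at each midpoint. This makes the joint induction of Lemmas 4 and 5 possible.

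**Fast rates from demonstrations.** Rajaraman et al. (2020, 2021) obtain $1/\epsilon$ rates for tabular imitation. Joshi et al. (2026) obtain rates that interpolate between $1/\epsilon$ and $1/\epsilon^2$ with the expert's suboptimality in contextual bandits. Dewasurendra (2026) uses covers of the reward class at several scales. Schlaginhaufen and Kamgarpour (2026) prove fast rates for regularized IRL. Our gap statistic is a sequential form of the suboptimality loss of inverse optimization (Mohajerin Esfahani et al., 2018). Lemma 10 draws on total-variance arguments (Azar et al., 2013) and on the stopping-time analysis of advantages in Foster et al. (2024). Lemma 11 is a chaining argument.

## 8. Conclusion

Linearity of the optimal values of all candidate rewards suffices for reward-free exploration, forward RL and IRL classification in quasi-polynomial time. The number of demonstrations needed is the same as in Linear MDPs, namely $\widetilde\Theta(dH(\Delta+\epsilon)/\epsilon^2)$.

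**Limitations.** We do not obtain polynomial time. The number of exploration episodes is also quasi-polynomial, whereas exponential-time methods need only polynomially many. The analysis assumes exact completeness.

**Future Directions.** The main remaining question is whether the factor $\kappa$ lost at each doubling can be avoided. It would also be useful to know whether the same recursion tolerates inherent Bellman error.
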